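\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{From Gaussian to Log-Concave Data:\\ A Transfer Theorem for Diffusion Schedule Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise schedule of a diffusion model can be designed by replacing the data with a Gaussian of the same covariance, for which the sampling error has a closed form. Such spectral schedules perform well on data that is far from Gaussian, but the Gaussian computation gives no guarantee that they should.

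We prove such a guarantee for every log-concave distribution, for both DDIM and DDPM with the exact denoiser. We describe a fixed smoothing operation on schedules, which keeps the number of steps and does not look at the data. For every schedule, the Wasserstein-2 error of its smoothed version on a log-concave target is at most a universal constant times the error of the original schedule on the matching Gaussian. The constant is independent of the dimension, the spectrum and the number of steps, and no smoothness or strong convexity is assumed. Hence, up to a constant, the Gaussian is the hardest log-concave target with a given covariance, and the smoothed spectral schedule is minimax optimal. For DDIM with $S$ steps, the unsmoothed spectral schedule is minimax optimal within a factor $O(\log^4(2S))$. We also determine the order of the minimax error for every spectrum. In the worst case over log-concave targets in $\R^d$, these samplers need $\Theta(\log(2d)/\varepsilon)$ steps to reach a small relative error $\varepsilon$. The proof uses the recently established Kannan--Lov\'asz--Simonovits inequality.
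\end{abstract}

\section{Introduction}

A diffusion model generates a signal by applying a denoiser at a decreasing sequence of noise levels. Each application is expensive, so the number of levels is small, and their placement, known as the \emph{noise schedule}, has a large effect on the result. A natural question is which features of the data a good schedule needs to know.

Benita, Elad and Keshet \cite{BEK} proposed that the covariance spectrum is enough. For Gaussian data they expressed DDIM \cite{DDIM} and DDPM \cite{DDPM} as transfer functions acting on each eigen-direction, and minimized the resulting Wasserstein-2 error over the schedule. They then ran the minimizer on images and audio, where it generally outperformed hand-designed schedules. This last step is empirical, and they name the passage to more realistic distributions as the limitation of their framework.

The passage is not a matter of perturbation. Outside the Gaussian case the denoiser is nonlinear and the eigen-directions interact. Moreover, when the number of steps is much smaller than $\sqrt d$, the iterates can leave the typical set of the noisy data, so that estimates valid on average over the data do not describe what the sampler sees. Finally, competing schedules often differ only by logarithmic factors, and a comparison that loses a logarithm of the dimension cannot separate them.

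In this work, we show that the Gaussian computation controls all log-concave distributions with the same covariance, up to a universal constant. This class includes uniform distributions on convex bodies, distributions with exponential tails, and distributions supported on subspaces, with no independence between coordinates. Write $\Err(P,\bs)$ for the Wasserstein-2 error of DDIM or DDPM on the target $P$, with the exact denoiser and the schedule $\bs$. We define a smoothed schedule $\bs^\sharp$ of the same length, and prove that
\[
\Err(P,\bs^\sharp)\;\le\;C\,\Err\big(\N(\mu,\Sigma),\bs\big)
\]
for every schedule $\bs$ and every log-concave $P$ with mean $\mu$ and covariance $\Sigma$.

Our contributions, all for the exact denoiser, are as follows.
(i) We bound the error of an arbitrary schedule on a log-concave target by a sum with one term for each eigenvalue (Theorem~\ref{thm:any}). The main step shows that DDIM errors made at different noise scales add in squares, although the sampler is deterministic and offers no martingale structure.
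(ii) We deduce the inequality above (Theorem~\ref{thm:transfer}) and find the order of the minimax error over log-concave targets, for every covariance and every number of steps (Theorem~\ref{thm:minimax}).
(iii) We show that the Gaussian-optimal DDIM schedule, used without smoothing, is minimax optimal within a dimension-free factor $O(\log^4(2S))$ (Theorem~\ref{thm:raw}).
(iv) We show that for DDIM the inequality fails if either the smoothing or the log-concavity is dropped (Proposition~\ref{prop:needed}).

\section{Background}\label{sec:background}

Let $x_0\sim P$ be a random vector in $\R^d$ with mean $\mu$ and covariance $\Sigma\neq0$. We use coordinates in which $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Zero eigenvalues are allowed and are omitted from spectral sums. For $\sigma>0$ and an independent $z\sim\N(0,I)$, let $P_\sigma$ be the law of $x_0+\sigma z$ and let $e^{-V_\sigma}$ be its density. The optimal denoiser and its Jacobian are
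\begin{align}
D_\sigma(x)&=\E[x_0\mid x_0+\sigma z=x]=x-\sigma^2\nabla V_\sigma(x),\nonumber\\
M_\sigma(x)&=\nabla D_\sigma(x)=\sigma^{-2}\Cov(x_0\mid x_0+\sigma z=x)=I-\sigma^2\nabla^2V_\sigma(x).\label{eq:M}
\end{align}

An $S$-step schedule $\bs$ is a sequence $0=\sigma_0<\sigma_1<\dots<\sigma_{S-1}<\sigma_S=\infty$. We call $\sigma_1,\dots,\sigma_{S-1}$ its \emph{levels}, and write $a_s=\sigma_{s-1}/\sigma_s$ and $u_s=\log\sigma_s$. Throughout, $u$ and $\sigma$ are related by $\sigma=e^u$. At infinite noise the denoiser returns $\mu$, so the first step of either sampler gives $\hat x_{S-1}\sim\N(\mu,\sigma_{S-1}^2I)$. The remaining steps are
\begin{align}
\text{DDIM:}\qquad \hat x_{s-1}&=T_s(\hat x_s):=a_s\hat x_s+(1-a_s)D_{\sigma_s}(\hat x_s),\label{eq:ddim}\\
\text{DDPM:}\qquad \hat x_{s-1}&=a_s^2\hat x_s+(1-a_s^2)D_{\sigma_s}(\hat x_s)+\sigma_{s-1}\sqrt{1-a_s^2}\;z_s,\label{eq:ddpm}
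\end{align}
with independent $z_s\sim\N(0,I)$. Setting $\bar\alpha_s=1/(1+\sigma_s^2)$ and multiplying $\hat x_s$ by $\sqrt{\bar\alpha_s}$ gives the variance-preserving updates studied in \cite{BEK}, with the endpoints $\bar\alpha_0=1$ and $\bar\alpha_S=0$. For a fixed choice of sampler we define
\[
\Err(P,\bs)=W_2\big(P,\mathrm{law}(\hat x_0)\big),\qquad
\G(\Sigma,\bs)=\Err\big(\N(\mu,\Sigma),\bs\big),\qquad
\G^*_S(\Sigma)=\inf_{\bs}\G(\Sigma,\bs).
\]
The last two do not depend on $\mu$. Following \cite{BEK}, an $S$-step schedule attaining the infimum is called a \emph{spectral schedule}.

We call $P$ log-concave if it has a log-concave density on some affine subspace, and write $\mathrm{LC}(\Sigma)$ for the set of such laws with covariance $\Sigma$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only, and $\|A\|_p$ is the Schatten $p$-norm. We use the following known results.

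\begin{itemize}
\item[(F1)] If $P$ is log-concave, so is $P_\sigma$ (Pr\'ekopa's theorem). By \eqref{eq:M}, $0\preceq M_\sigma\preceq I$.
\item[(F2)] Let $\nu$ be a log-concave law multiplied by $e^{-|\cdot-y|^2/2\tau^2}$ and normalized. Then $\Var_\nu f\le\tau^2\E_\nu|\nabla f|^2$ for smooth $f$, and $W_2^2(\nu',\nu)\le2\tau^2D_{\mathrm{KL}}(\nu'\|\nu)$ for every law $\nu'$ \cite{BGL}.
\item[(F3)] For a real random variable $\xi$ of finite variance and an independent $z\sim\N(0,1)$, the mutual information $I(\xi;\sqrt\gamma\xi+z)$ has derivative $\frac12\E\Var(\xi\mid\sqrt\gamma\xi+z)$ in $\gamma$ \cite{GSV}.
\item[(F4)] (KLS inequality, \cite[Theorem 1.1]{BKL}; see also \cite{BK}.) There is a universal $\kappa\ge1$ such that $\Var f\le\kappa\,\E|\nabla f|^2$ for smooth $f$, under every log-concave law with identity covariance.
\end{itemize}

\section{Analysis of diffusion processes on log-concave data}

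In this section $P\in\mathrm{LC}(\Sigma)$. We fix a parameter $\beta\in[\frac12,1)$ and set
\begin{equation}\label{eq:exponents}
\theta=\frac{1-\beta}{8},\qquad \frac1p=\frac12+\theta,\qquad \frac1q=\frac12-\theta,\qquad \chi=\frac{2p}{4-p}=\frac4{3-\beta}.
\end{equation}
Thus $p<2<q<3$ are dual exponents and $1+\beta<\chi<2$. Hidden constants never depend on $\beta$. The value $\beta=\frac12$ suffices for everything except Theorem~\ref{thm:raw}.

\subsection{The optimal denoiser for a log-concave input}

For a Gaussian input $M_\sigma$ is a constant matrix. Our substitute for this fact compares two arbitrary points, typical or not. It says that the Jacobians at the two points can differ only to the extent that a sampling step brings the points closer.

\begin{lemma}\label{lem:two}
Let $x,\hat x\in\R^d$, $e=\hat x-x$ and $b=\sigma^{-2}\langle e,\,e-D_\sigma(\hat x)+D_\sigma(x)\rangle$. Then $b\ge0$, and for every $a\in[0,1]$,
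\begin{align}
\big|ae+(1-a)\big(D_\sigma(\hat x)-D_\sigma(x)\big)\big|^2&\le|e|^2-(1-a)\sigma^2b,\label{eq:contract}\\
\|M_\sigma(\hat x)-M_\sigma(x)\|_p&\lesssim\big(\tr M_\sigma(x)^2+b\big)^{\theta}\,b^{1/2}.\label{eq:jac}
\end{align}
\end{lemma}

The proof, in Appendix~\ref{app:two}, couples the two posterior distributions by a transport inequality.

\subsection{The denoiser in the spectral domain}

The exact deterministic reverse process is the probability flow \cite{SDE},
\begin{equation}\label{eq:flow}
\frac{dx}{du}=x-D_\sigma(x),\qquad x(u)\sim P_\sigma .
\end{equation}
DDIM would follow it exactly if the denoised signal $D_\sigma(x(u))$ were constant. Both $e^{-V_\sigma}$ and $D_\sigma e^{-V_\sigma}$ solve the heat equation $\partial_uf=\sigma^2\Delta f$, so $\partial_uD_\sigma=\sigma^2(\Delta-2\nabla V_\sigma\cdot\nabla)D_\sigma$. Since $dx/du=\sigma^2\nabla V_\sigma$, we get
\begin{equation}\label{eq:LD}
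\frac{d}{du}D_\sigma(x(u))=(\Lo D_\sigma)(x(u)),\qquad \Lo=\sigma^2(\Delta-\nabla V_\sigma\cdot\nabla),
\end{equation}
where $\Lo$ acts on each coordinate. We bound this rate of change, and its Jacobian, by a soft count of the eigenvalues that lie above the noise:
\[
n(u)=\sum_i\psi\Big(\frac{\lambda_i}{\sigma^2}\Big),\qquad
\psi(t)=\begin{cases}t^\chi,&t\le1,\\ 1+\log t,&t\ge1.\end{cases}
\]

\begin{lemma}\label{lem:spectral}
For every $\sigma>0$, with expectations under $P_\sigma$,
\[
\E\tr M_\sigma^2+\sigma^{-2}\,\E|\Lo D_\sigma|^2+\E\|\nabla\Lo D_\sigma\|_p^p\;\lesssim\;n(u).
\]
\end{lemma}

The lemma is proven in Appendix~\ref{app:spectral}. The exponent $\chi>1$ matters. Comparison with the Wiener filter gives only $\E\tr M_\sigma\le\sum_i\lambda_i/(\lambda_i+\sigma^2)$, which corresponds to $\chi=1$ and would charge each eigenvalue equally at every noise scale above it.

\subsection{The error of the reverse process}

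We measure the local step size of a schedule by
\[
\omega(u)=1-\frac{\sigma_{s-1}}{\sigma}\qquad\text{for }\sigma_{s-1}<\sigma\le\sigma_s .
\]
A \emph{$\beta$-envelope} of the schedule is a function $\delta:\R\to(0,1]$ such that $\delta\ge\omega$ and $\log\delta$ is $\beta$-Lipschitz.

\begin{theorem}\label{thm:any}
Let $P\in\mathrm{LC}(\Sigma)$, let $\bs$ be any schedule, and let $\delta$ be a $\beta$-envelope of $\bs$ with $\beta\in[\frac12,1)$. For both DDIM and DDPM,
\[
\Err(P,\bs)^2\;\lesssim\;(1-\beta)^{-8}\sum_i\lambda_i\,\delta\big(\log\sqrt{\lambda_i}\big)^2 .
\]
\end{theorem}

Each eigenvalue thus pays for the step size near its own scale, as it does in the Gaussian case. The full proof appears in Appendix~\ref{app:reverse}, and we describe its idea here. Let $\rho(u)=\delta(u)^2\sigma^2n(u)$. By Lemma~\ref{lem:spectral}, the error created per unit of $u$ is at most of order $\sqrt\rho$. The triangle inequality gives $\int\sqrt\rho$, whereas the theorem needs $(\int\rho)^{1/2}$. For DDPM the improvement comes from a martingale. For DDIM we use that $\Lo$ is symmetric under $P_\sigma$, so that the correlation of the accumulated error $e$ with the new error is
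\[
\E\langle e,\Lo D_\sigma\rangle=-\sigma^2\,\E\tr(\nabla e\;M_\sigma).
\]
Errors made at much higher noise affect $\nabla e$ in comparatively few directions. The Frobenius norm cannot see this, but the Schatten norm with $p<2$ can, and it yields a correlation that decays exponentially in the separation of scales. The part of $\nabla e$ that arises because the sampler has left the exact trajectory is bounded by \eqref{eq:jac} and is paid for by the contraction in \eqref{eq:contract}.

\section{Minimax optimal schedules}

We now compare Theorem~\ref{thm:any} with the Gaussian error. Call the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, \emph{octaves}. Let $E_j$ be the sum of the eigenvalues for which $\sqrt{\lambda_i}$ lies in octave $j$, and let $N_j(\bs)$ be the number of levels of $\bs$ in that octave.

\begin{lemma}\label{lem:gauss}
For both samplers and every schedule, $\G(\Sigma,\bs)^2\gtrsim\sum_jE_j\,(1+N_j(\bs))^{-2}$.
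\end{lemma}

This is read off the transfer functions of \cite{BEK} in Appendix~\ref{app:gauss}. To smooth a schedule, we spread each level by a Laplace kernel on the logarithmic axis and take equally spaced quantiles. That is, $\bs^\sharp$ has the levels $\sigma_s^\sharp=e^{u_s^\sharp}$ defined by
\begin{equation}\label{eq:smooth}
K(u)=\frac14\sum_{s=1}^{S-1}e^{-|u-u_s|/2},\qquad
\int_{-\infty}^{u_s^\sharp}K(u)\,du=\frac{s(S-1)}{S},\quad s=1,\dots,S-1 .
\end{equation}
For $S=1$ there are no levels and $\bs^\sharp=\bs$. The operation involves neither $P$ nor $\Sigma$.

\begin{theorem}[Transfer]\label{thm:transfer}
There is a universal constant $C$ such that, for both DDIM and DDPM, every dimension, every schedule $\bs$ and every $P\in\mathrm{LC}(\Sigma)$,
\[
\Err(P,\bs^\sharp)\le C\,\G(\Sigma,\bs).
\]
\end{theorem}

Because the Gaussian itself belongs to $\mathrm{LC}(\Sigma)$, this settles the minimax problem up to a constant. Its value is that of a problem of allocating steps to octaves.

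\begin{theorem}[Minimax error]\label{thm:minimax}
For both samplers, every $\Sigma$ and every $S\ge1$,
\[
\inf_{\bs}\ \sup_{P\in\mathrm{LC}(\Sigma)}\Err(P,\bs)\;\asymp\;\G_S^*(\Sigma)\;\asymp\;
R_S(\Sigma):=\min_{\substack{k_j\ge0\\ \sum_jk_j\le S}}\Big(\sum_j\frac{E_j}{(1+k_j)^2}\Big)^{1/2},
\]
where the infimum is over $S$-step schedules and the $k_j$ are real. If $\bs^*$ is a spectral schedule, then $(\bs^*)^\sharp$ attains the minimax error up to a universal constant.
\end{theorem}

Both theorems are proven in Appendix~\ref{app:transfer}. A spectral schedule cannot have a large step close to a finely resolved octave, so it is already almost smooth. This gives a guarantee without any modification of the schedule.

\begin{theorem}\label{thm:raw}
Let $\bs^*$ be an $S$-step spectral schedule for DDIM and the covariance $\Sigma$. For every $P\in\mathrm{LC}(\Sigma)$, DDIM satisfies
\[
\Err(P,\bs^*)\lesssim\log^4(2S)\;\G_S^*(\Sigma).
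\]
\end{theorem}

The proof, an exchange argument, is given in Appendix~\ref{app:raw}. Before turning to examples, we place these results in the literature.

\section{Related work}

Gaussian targets are a standard test case for diffusion samplers. Sabour, Fidler and Kreis \cite{AYS} found an optimal schedule in the isotropic case, in terms of the arctangent variable that we use in Appendix~\ref{app:gauss}, and Pierret and Galerne \cite{PG} computed exact Wasserstein errors. The optimization problem studied here is that of \cite{BEK}. Hurault, Moreau and Peyr\'e \cite{HMP} derived small-step expansions that depend on the spectrum, and examined scale-mixture perturbations of the Gaussian. Perbost, Bach and Marion \cite{PBM} proved sharp rates, free of the condition number, for a stochastic sampler with a geometric grid on Gaussian data. Closest in purpose is the work of Sun, Poor and Zhang \cite{SPZ}. They establish an asymptotic extremal property of the Gaussian in KL divergence, and conclude that a small Gaussian error is necessary for good performance on general data. Theorem~\ref{thm:transfer} is a sufficiency statement, in Wasserstein distance and for every finite $S$.

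Beyond Gaussians, Beyler and Bach \cite{BB} gave Wasserstein bounds for deterministic and stochastic samplers on bounded data. Koike \cite{Koike} obtained DDPM bounds of optimal order in the dimension and the step size, including for general log-concave targets. Our DDPM argument uses the same martingale property of the drift, and what we add in that case is the spectral estimate of Lemma~\ref{lem:spectral}. For a DDIM-type scheme, Vardanyan and Dalalyan \cite{VD} proved a rate $\sqrt d/S$ under a uniform bound on the posterior covariance. Their condition allows some multimodal targets, which we do not cover. It forces sub-Gaussian tails, and their constant depends on its parameters. We are not aware of an earlier bound for all log-concave targets that matches the optimal Gaussian error for every spectrum.

Several tools come from high-dimensional convexity. The posterior process is Eldan's stochastic localization \cite{Eldan}, and Klartag and Lehec \cite{KL} study the Jacobian of the associated flow. The bound on $\E\tr M_\sigma^2$ is an anisotropic counterpart of Guan's bound \cite{Guan}. The evolution of conditional expectations under Gaussian convolution is studied in \cite{KP}, and the control of correlations through a Poincar\'e constant, as in \eqref{eq:corr}, in \cite{KO}. Bounds on derivatives under exponential tilting, of the kind in Appendix~\ref{app:deriv}, appear in the work on the KLS inequality \cite{BKL,LZ}.

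\section{Examples}

\subsection{Step counts and power-law spectra}

The sampler that always outputs $\mu$ has error $\sqrt{\tr\Sigma}$, so we call $\Err/\sqrt{\tr\Sigma}$ the relative error.

\begin{corollary}\label{cor:rates}
For every $d\times d$ covariance and every $S$,
\[
\frac1S\;\lesssim\;\frac{R_S(\Sigma)}{\sqrt{\tr\Sigma}}\;\lesssim\;\min\Big\{1,\frac{\log(2d)}{S}\Big\}.
\]
The upper bound is attained, up to a constant, by $\lambda_i=1/i$. For $\lambda_i=i^{-r}$ with $r>0$ and $r\ne1$, the lower bound is attained up to a constant depending only on $r$.
\end{corollary}

By Theorem~\ref{thm:minimax}, $O(\log(2d)/\varepsilon)$ steps of either sampler, placed using $\Sigma$ alone, give relative error $\varepsilon\in(0,1)$ on every log-concave target in $\R^d$. For $\varepsilon$ below a universal constant this count cannot be improved. Among power laws, the dimension enters only for the $1/f$ spectrum, which has the same order of energy in each octave.

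\subsection{The role of the assumptions}

\begin{proposition}\label{prop:needed}
Consider DDIM in dimension one.
(i) If $P$ is the standard exponential law, then $\sup_{\bs}\Err(P,\bs)/\G(1,\bs)=\infty$, the supremum being over schedules of all lengths.
(ii) For every schedule $\bs$, the supremum of $\Err(P,\bs)$ over all laws $P$ of unit variance is at least $1$.
\end{proposition}

Part (i) shows that a transfer theorem for all schedules must modify the schedule. Part (ii) shows that the covariance alone guarantees nothing without an assumption on the shape of the distribution. The proofs for this section are in Appendix~\ref{app:examples}.

\section{Discussion}

Our results concern the discretization error. Each exact step is $1$-Lipschitz by \eqref{eq:contract}, so a learned denoiser adds at most $2\sum_s(1-a_s)\epsilon_s$ to our upper bounds on $\Err$, where $\epsilon_s$ is its $L^2$ error at the iterate of the learned sampler. The KLS inequality is used once, in \eqref{eq:corr}. Keeping track of it replaces $n$ by $\kappa^2n$, so the upper bounds on $\Err$ are linear in $\kappa$. With the earlier estimate $\kappa\lesssim\log(2d)$ \cite{Klartag} in place of (F4), they hold with one extra factor $\log(2d)$.

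\textbf{Limitations:} The constants are not optimized and should not be read as numerical predictions. The optimality is minimax: a particular log-concave target may be easier than the Gaussian and may prefer another schedule. The lower bounds apply to the updates \eqref{eq:ddim} and \eqref{eq:ddpm}, and not to higher-order solvers. Multimodal data is not covered. We do not know whether the logarithmic factor in Theorem~\ref{thm:raw} is needed.

\section{Conclusion}

For log-concave data and the exact denoiser, the covariance spectrum determines the best achievable worst-case Wasserstein error of DDIM and DDPM up to a universal constant. A schedule of that quality is obtained by solving the Gaussian design problem and smoothing its solution.

\appendix

\section{The Optimal Denoiser for a Log-Concave Input}\label{app:two}

We prove Lemma~\ref{lem:two}. By scaling we may take $\sigma=1$. Put $m=D_\sigma(\hat x)-D_\sigma(x)$. By (F1), $e-m=Ae$, where $A=\int_0^1(I-M_\sigma(x+te))\,dt$ satisfies $0\preceq A\preceq I$. Hence $b=\langle e,Ae\rangle\ge|Ae|^2$, and
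\[
|e-(1-a)Ae|^2=|e|^2-2(1-a)b+(1-a)^2|Ae|^2\le|e|^2-(1-a)b,
\]
which is \eqref{eq:contract}.

Let $\nu$ and $\hat\nu$ be the posterior laws of $x_0$ at $x$ and $\hat x$. Their covariances are $M=M_\sigma(x)$ and $\hat M=M_\sigma(\hat x)$. Since $d\hat\nu/d\nu$ is proportional to $\exp\langle e,\cdot\rangle$, we have $D_{\mathrm{KL}}(\nu\|\hat\nu)+D_{\mathrm{KL}}(\hat\nu\|\nu)=\langle e,m\rangle$. Applying (F2) in both directions gives $W_2^2(\nu,\hat\nu)\le\langle e,m\rangle$. Take an optimal coupling, subtract the means to get $(\xi,\hat\xi)$, and set $\zeta=\hat\xi-\xi$. Then
\[
\E|\zeta|^2\le\langle e,m\rangle-|m|^2=b-|e-m|^2\le b .
\]
Now write
\[
\hat M-M=\E[\hat\xi\zeta^\top]+\E[\zeta\xi^\top]=\hat M^{1/2}\hat U+U^\top M^{1/2},
\]
where $U=\E[M^{-1/2}\xi\zeta^\top]$ and $\hat U=\E[\hat M^{-1/2}\hat\xi\zeta^\top]$, with inverses taken on the range. Bessel's inequality gives $\|U\|_2^2\le b$ and $\|\hat U\|_2^2\le b$. In particular $\|\hat M-M\|_2\le2\sqrt b$, so $\tr\hat M^2\le2\tr M^2+8b$. Since $0\preceq M\preceq I$ and $1/(2\theta)\ge2$, we have $\|M^{1/2}\|_{1/\theta}\le(\tr M^2)^\theta$, and likewise for $\hat M$. H\"older's inequality for Schatten norms, with $1/p=\theta+1/2$, gives \eqref{eq:jac}. \qed

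\section{The Denoiser in the Spectral Domain}\label{app:spectral}

We prove Lemma~\ref{lem:spectral}. Fix $\sigma$ and put $\tau=\sigma/\sqrt2$. Let $y'=x_0+\tau z'$ and $y=y'+\tau z''$, with independent standard Gaussians $z',z''$, so that $y\sim P_\sigma$. Write $D_{\sigma,i}$ for the $i$-th coordinate of $D_\sigma$. Then $D_{\sigma,i}(y)=\E[D_{\tau,i}(y')\mid y]$. Define
\[
\pi_i=\sigma^{-2}\,\E\Var\big(D_{\tau,i}(y')\mid y\big).
\]
The conditional law of $y'$ given $y$ satisfies (F2) with parameter $\tau$, and $D_{\tau,i}$ is $1$-Lipschitz. So the conditional variance is at most $\tau^2$ for every $y$, and $\pi_i\le1$. We first bound the three terms of the lemma by $\sum_i\pi_i^{p/2}$, and then bound this sum.

\subsection{Derivatives of the denoiser}\label{app:deriv}

We claim that for every $j\ge1$ and every $y$,
\begin{equation}\label{eq:deriv}
\tau^{2j}\,|\nabla^jD_{\sigma,i}(y)|^2\le(j!)^2\Var\big(D_{\tau,i}(y')\mid y\big),
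\end{equation}
where $|\cdot|$ is the Euclidean norm of a tensor. Let $\nu$ be the conditional law of $y'$ and let $\Lambda$ be its logarithmic Laplace transform. Then $D_{\sigma,i}(y+\tau^2t)=\int D_{\tau,i}(w)\,e^{\langle t,w\rangle-\Lambda(t)}\,d\nu(w)$. For a symmetric $j$-tensor $A$, consider the polynomial
\[
Q(w)=\big\langle A,\nabla_t^j\,e^{\langle t,w\rangle-\Lambda(t)}\big|_{t=0}\big\rangle .
\]
It satisfies $\tau^{2j}\langle A,\nabla^jD_{\sigma,i}(y)\rangle=\E_\nu[D_{\tau,i}\,Q]$. Since $\E_\nu\nabla_w^le^{\langle t,w\rangle-\Lambda(t)}=t^{\otimes l}$, we have $\E_\nu\nabla^lQ=0$ for $0\le l<j$, while $\nabla^jQ=j!\,A$. Applying the Poincar\'e inequality $j$ times gives $\E_\nu Q^2\le\tau^{2j}(j!)^2|A|^2$. The Cauchy--Schwarz inequality now proves \eqref{eq:deriv}.

In particular all derivatives of $D_\sigma$ are bounded, locally uniformly in $\sigma$. As $\nabla V_\sigma$ is Lipschitz and $P_\sigma$ has all moments, this justifies the integrations by parts and the differentiations under the expectation here and in Appendix~\ref{app:reverse}. Taking expectations in \eqref{eq:deriv},
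\begin{equation}\label{eq:three}
\sigma^{2j-2}\,\E|\nabla^jD_{\sigma,i}|^2\lesssim\pi_i,\qquad j=1,2,3 .
\end{equation}
For a scalar function $f$, \eqref{eq:M} gives the commutation rule $\nabla\Lo f=\Lo\nabla f-(I-M_\sigma)\nabla f$. Integrating by parts yields Bochner's formula,
\[
\E(\Lo f)^2=\sigma^4\,\E|\nabla^2f|^2+\sigma^2\,\E\langle\nabla f,(I-M_\sigma)\nabla f\rangle\le\sigma^4\,\E|\nabla^2f|^2+\sigma^2\,\E|\nabla f|^2 .
\]
Apply it to $D_{\sigma,i}$ and to each partial derivative of $D_{\sigma,i}$. With \eqref{eq:three} and the commutation rule we obtain
\[
\E|\nabla D_{\sigma,i}|^2+\sigma^{-2}\E(\Lo D_{\sigma,i})^2+\E|\nabla\Lo D_{\sigma,i}|^2\lesssim\pi_i .
\]
For $p\le2$ and any matrix $A$, concavity gives $\|A\|_p^p=\tr(AA^\top)^{p/2}\le\sum_i((AA^\top)_{ii})^{p/2}$, which is the sum of the $p$-th powers of the row norms. Using Jensen's inequality and $\pi_i\le\pi_i^{p/2}$, the left side of Lemma~\ref{lem:spectral} is therefore $\lesssim\sum_i\pi_i^{p/2}$.

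\subsection{An information inequality}

Coordinates with $\lambda_i=0$ are constant and have $\pi_i=0$, so we discard them. Let $\xi=\Sigma^{-1/2}(x_0-\mu)$. For a vector $\gamma$ with nonnegative entries, let $y^\gamma=(\sqrt{\gamma_i}\,\xi_i+z_i)_i$ and
\[
H(\gamma)=2I(\xi;y^\gamma),\qquad v_i(\gamma)=\Var\E[\xi_i\mid y^\gamma].
\]
Each $v_i$ is nondecreasing in every entry of $\gamma$, because a noisier observation can be simulated from a cleaner one. Applying (F3) conditionally on the other observations gives $\partial H/\partial\gamma_i=1-v_i$.

We first show that
\begin{equation}\label{eq:corr}
v_i(\gamma)\le\kappa\max_l\gamma_l .
\end{equation}
By monotonicity we may assume that all entries equal $t$. Let $f(y^\gamma)=\E[\xi_i\mid y^\gamma]$ and $F(w)=\E f(\sqrt t\,w+z)$. Then $\nabla F(w)=\sqrt t\,\E[zf(\sqrt t\,w+z)]$, so Bessel's inequality gives $\E|\nabla F(\xi)|^2\le t\,v_i$. By (F4),
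\[
v_i=\E[\xi_iF(\xi)]\le\sqrt{\Var F(\xi)}\le\sqrt{\kappa t\,v_i},
\]
which proves \eqref{eq:corr}.

Given a nonnegative vector $c$, raise the entries from $0$ to $c_i$ one at a time, in increasing order of $c_i$. While entry $i$ is being raised, $v_i\le\kappa c_i$ by \eqref{eq:corr}. Hence
\begin{equation}\label{eq:Hlow}
H(c)\ge\sum_i(c_i-\kappa c_i^2).
\end{equation}
Now fix $\gamma$, put $\bar\gamma_i=\min(\gamma_i,1)$, and let $h$ be a nonnegative vector. Since the Gaussian maximizes entropy for a given covariance, $H(\gamma)\le\sum_i\log(1+\gamma_i)\le\sum_i(\bar\gamma_i+\log_+\gamma_i)$. Together with \eqref{eq:Hlow} and the monotonicity of $H$ and of the $v_i$, this gives
\[
\sum_i\big(\bar\gamma_i+h_i-2\kappa\bar\gamma_i^2-2\kappa h_i^2\big)\le H(\bar\gamma+h)\le H(\gamma+h)\le\sum_i\big(\bar\gamma_i+\log_+\gamma_i+h_i(1-v_i(\gamma))\big).
\]
Choosing $h_i=v_i(\gamma)/(4\kappa)$, we conclude that
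\begin{equation}\label{eq:vsum}
\sum_iv_i(\gamma)^2\le8\kappa\sum_i\big(2\kappa\bar\gamma_i^2+\log_+\gamma_i\big)\lesssim\sum_i\psi(\gamma_i).
\end{equation}

Finally take $\gamma_i=\lambda_i/\tau^2$, so that observing $y^\gamma$ is equivalent to observing $y'$. Then $\pi_i\le\sigma^{-2}\Var D_{\tau,i}(y')\le\gamma_iv_i$. If $\gamma_i\le1$, Young's inequality with exponents $4/p$ and $4/(4-p)$ gives $\pi_i^{p/2}\le v_i^2+\gamma_i^\chi$. If $\gamma_i>1$, then $\pi_i^{p/2}\le1\le\psi(\gamma_i)$. By \eqref{eq:vsum} and $\psi(2t)\le4\psi(t)$, we get $\sum_i\pi_i^{p/2}\lesssim n(u)$. \qed

\section{The Error of the Reverse Process}\label{app:reverse}

We prove Theorem~\ref{thm:any}. Set
\[
g(u)=\delta(u)\,\sigma,\qquad \rho(u)=g(u)^2n(u),\qquad \eta=2\theta(1-\beta)=\frac{(1-\beta)^2}{4}.
\]
In the $i$-th term of $\rho$, substitute $u=\log\sqrt{\lambda_i}+v$ and use the Lipschitz property of $\log\delta$. This gives
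\begin{equation}\label{eq:rho}
\int\rho\le\sum_i\lambda_i\,\delta(\log\sqrt{\lambda_i})^2\int_\R e^{2\beta|v|+2v}\psi(e^{-2v})\,dv\lesssim(1-\beta)^{-2}\sum_i\lambda_i\,\delta(\log\sqrt{\lambda_i})^2 .
\end{equation}
Indeed, the integrand is $(1+2|v|)e^{-2(1-\beta)|v|}$ for $v<0$ and $e^{-2(\chi-1-\beta)v}$ for $v>0$, and $\chi-1-\beta=(1-\beta)^2/(3-\beta)$. It therefore suffices to show
\begin{equation}\label{eq:goal}
\Err(P,\bs)^2\lesssim\eta^{-3}\int\rho .
\end{equation}

\subsection{DDIM}

\textbf{Coupling.} Replace $\sigma_S$ by a finite $R>\sigma_{S-1}$, start from $\hat x_S=x_0+Rz$, and apply \eqref{eq:ddim} also for $s=S$. This does not change $\omega$ below $\log R$. By \eqref{eq:corr}, $D_R(\hat x_S)\to\mu$ in $L^2$ as $R\to\infty$, and hence $\hat x_{S-1}\to\mu+\sigma_{S-1}z$ in $L^2$. The later steps are $1$-Lipschitz. So it is enough to prove \eqref{eq:goal} for the modified sampler, uniformly in $R$.

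Let $x(u)$, $u\le u_S=\log R$, solve \eqref{eq:flow} with $x(u_S)=\hat x_S$. The vector field is smooth and $1$-Lipschitz, so the flow is a bi-Lipschitz diffeomorphism. We may thus regard every variable below as a smooth function of $x(u)$. For $u_{s-1}<u\le u_s$ define
\[
e(u)=\hat x_{s-1}-\big[(1-\omega(u))\,x(u)+\omega(u)\,D_\sigma(x(u))\big].
\]
The bracket is the result of one DDIM step from $x(u)$ down to $\sigma_{s-1}$. Since $\omega'=1-\omega$, equations \eqref{eq:flow} and \eqref{eq:LD} give
\begin{equation}\label{eq:de}
\frac{de}{du}=-\omega\,\Lo D_\sigma\qquad\text{on }(u_{s-1},u_s).
\end{equation}
We have $e(u_S)=0$. As $u$ decreases through $u_s$, for $1\le s<S$, the error jumps from
\begin{equation}\label{eq:jump}
e(u_s+)=\hat x_s-x(u_s)\qquad\text{to}\qquad e(u_s)=T_s(\hat x_s)-T_s(x(u_s)).
\end{equation}
For $u\le u_1$ we have $e(u)=\hat x_0-D_\sigma(x(u))$, and the law of $D_\sigma(x(u))$ is within $\sigma\sqrt d$ of $P$ in $W_2$. Hence $\Err^2\le\limsup_{u\to-\infty}\E|e(u)|^2$.

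\textbf{The size of the error.} Let $A(u)=\sigma\,\partial e(u)/\partial x(u)$. For a random matrix write $\tn{A}_p=(\E\|A\|_p^p)^{1/p}$. By \eqref{eq:de} and integration by parts under $P_\sigma$,
\[
\frac d{du}\E|e|^2=-2\omega\,\E\langle e,\Lo D_\sigma\rangle=2\omega\sigma\,\E\tr(AM_\sigma).
\]
By H\"older's inequality the absolute value is at most $2g\,\tn{A}_p\tn{M_\sigma}_q$, and $\tn{M_\sigma}_q^q\le\E\tr M_\sigma^2\lesssim n$ by Lemma~\ref{lem:spectral}. Let $b_s$ be the quantity $b$ of Lemma~\ref{lem:two} for the points $x(u_s)$ and $\hat x_s$ at noise $\sigma_s$, and put $B_s=\sigma_s^2\,\E b_s<\infty$. By \eqref{eq:contract}, the jump \eqref{eq:jump} lowers $\E|e|^2$ by at least $(1-a_s)B_s$. Therefore, with sums over $1\le s<S$,
\begin{equation}\label{eq:energy}
\Err^2+\sum_s(1-a_s)B_s\lesssim\int_{-\infty}^{u_S}g(u)\,n(u)^{1/q}\,\tn{A(u)}_p\,du .
\end{equation}

\textbf{The Jacobian of the error.} Let $J=\partial x(u)/\partial\hat x_S$. Then $J'=(I-M_\sigma)J$, so $(\sigma J^{-1})'=\sigma J^{-1}M_\sigma$. Since $A=(\partial e/\partial\hat x_S)\,\sigma J^{-1}$, equation \eqref{eq:de} gives
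\[
\frac{dA}{du}=AM_\sigma-\omega\sigma\,\nabla\Lo D_\sigma\qquad\text{on }(u_{s-1},u_s).
\]
As $M_\sigma\succeq0$, the homogeneous part, run towards smaller $u$, multiplies $A$ on the right by a matrix of operator norm at most one. Differentiating \eqref{eq:jump} gives
\[
A(u_s)=\nabla T_s(\hat x_s)\,A(u_s+)+(1-a_s)\,\sigma_s\big(M_{\sigma_s}(\hat x_s)-M_{\sigma_s}(x(u_s))\big),
\]
where $0\preceq\nabla T_s\preceq I$. Neither multiplication increases a Schatten norm. By \eqref{eq:jac}, H\"older's inequality (note that $\theta p+p/2=1$) and Lemma~\ref{lem:spectral},
\[
\sigma_s\tn{M_{\sigma_s}(\hat x_s)-M_{\sigma_s}(x(u_s))}_p\lesssim\big(n(u_s)+\E b_s\big)^\theta B_s^{1/2}\le g(u_s)^{-2\theta}\big(\rho(u_s)+B_s\big)^{1/p}.
\]
The last inequality uses $g(u_s)\le\sigma_s$. Lemma~\ref{lem:spectral} also gives $\omega\sigma\tn{\nabla\Lo D_\sigma}_p\lesssim g\,n^{1/p}=g^{-2\theta}\rho^{1/p}$. Since $A(u_S)=0$, variation of constants yields
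\begin{equation}\label{eq:A}
\tn{A(u)}_p\lesssim\int_u^{\infty}g(v)^{-2\theta}\rho(v)^{1/p}\,dv+\sum_{s:\,u_s\ge u}(1-a_s)\,g(u_s)^{-2\theta}\big(\rho(u_s)+B_s\big)^{1/p}.
\end{equation}

\textbf{Summing over scales.} We have $g\,n^{1/q}=g^{2\theta}\rho^{1/q}$. Because $\log g$ increases at rate at least $1-\beta$, we also have $(g(u)/g(v))^{2\theta}\le e^{-\eta(v-u)}$ for $u\le v$. Inserting \eqref{eq:A} into \eqref{eq:energy}, we get for a universal $C_0\ge1$
\begin{align}
\Err^2+\sum_s(1-a_s)B_s\le{}&C_0\iint_{u<v}\rho(u)^{1/q}\rho(v)^{1/p}e^{-\eta(v-u)}\,du\,dv\nonumber\\
&+C_0\sum_s(1-a_s)\big(\rho(u_s)+B_s\big)^{1/p}\,\Theta_s,\label{eq:master}
\end{align}
where $\Theta_s=\int_{-\infty}^{u_s}\rho(u)^{1/q}e^{-\eta(u_s-u)}du$. The double integral is at most $\eta^{-1}\int\rho$, since $\rho(u)^{1/q}\rho(v)^{1/p}\le\rho(u)/q+\rho(v)/p$. In the sum, Young's inequality gives
\[
C_0\big(\rho(u_s)+B_s\big)^{1/p}\Theta_s\le\rho(u_s)+B_s+C_0^3\,\Theta_s^q .
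\]
The terms $B_s$ now cancel against the left side of \eqref{eq:master}, and two sums remain.

First, $\log\rho$ is $8$-Lipschitz and $1-a_s\le\min(1,u_s-u_{s-1})$. Thus $(1-a_s)\rho(u_s)\lesssim\int_{u_{s-1}}^{u_s}\rho$, and $\sum_s(1-a_s)\rho(u_s)\lesssim\int\rho$.

Second, H\"older's inequality and $q<3$ give $\Theta_s^q\le\eta^{-2}\int_{-\infty}^{u_s}\rho(u)e^{-\eta(u_s-u)}du$. For every $u$,
\[
\sum_{s:\,u_s\ge u}(1-a_s)\,e^{-\eta(u_s-u)}\le1+\eta^{-1},
\]
because the first term is at most one and each later term is at most $\int_{u_{s-1}}^{u_s}e^{-\eta(v-u)}dv$. Hence $\sum_s(1-a_s)\Theta_s^q\lesssim\eta^{-3}\int\rho$. This proves \eqref{eq:goal} for DDIM.

\subsection{DDPM}

Let $y_t$ be $t\,x_0$ plus an independent Brownian motion, and put $\sigma=t^{-1/2}$ and $m_t=D_\sigma(y_t/t)$. Then $y_t/t\sim P_\sigma$. The standard filtering equations \cite{Eldan,KL} state that, for a Brownian motion $W$ in the filtration of $y$,
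\[
dy_t=m_t\,dt+dW_t,\qquad dm_t=\sigma^2M_\sigma(y_t/t)\,dW_t,\qquad m_0=\mu,\quad m_\infty=x_0 .
\]
Set $t_s=\sigma_s^{-2}$ and $x_s=y_{t_s}/t_s$ for $1\le s<S$. Integrating the first equation,
\[
x_{s-1}=a_s^2x_s+(1-a_s^2)D_{\sigma_s}(x_s)+\frac{W_{t_{s-1}}-W_{t_s}}{t_{s-1}}+r_s,\qquad r_s=\int_{t_s}^{t_{s-1}}\Big(1-\frac t{t_{s-1}}\Big)dm_t .
\]
For $s=S$ the first two terms are read as $\mu$. For $s=1$ the noise term is absent and $r_1=x_0-m_{t_1}$. The noise term has covariance $\sigma_{s-1}^2(1-a_s^2)I$, so we use it to drive the sampler. The remainder $r_s$ has mean zero given the past at time $t_s$, which determines $x_s$ and $\hat x_s$. By \eqref{eq:contract},
\[
\E|\hat x_{s-1}-x_{s-1}|^2\le\E|\hat x_s-x_s|^2+\E|r_s|^2,
\]
where the first term on the right is absent for $s=S$. Finally $1-t/t_{s-1}=1-(1-\omega)^2\le2\omega$ and $|dt|=2\sigma^{-2}|du|$. By It\^o's isometry and Lemma~\ref{lem:spectral},
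\[
\Err^2\le\sum_{s=1}^S\E|r_s|^2\le8\int\omega^2\sigma^2\,\E\tr M_\sigma^2\,du\lesssim\int\rho .
\]
This completes the proof of Theorem~\ref{thm:any}. \qed

\section{The Gaussian Error}\label{app:gauss}

We prove Lemma~\ref{lem:gauss}. For a Gaussian target the output is Gaussian, with mean $\mu$ and independent coordinates. So $\G^2$ is the sum of the squared errors of the standard deviations. Take $\mu=0$, fix an eigenvalue $\lambda$ with $\sqrt\lambda$ in octave $j$, and set
\[
\varphi_s=\arctan(\sigma_s/\sqrt\lambda),\qquad w_s=\sin^2\varphi_s .
\]
In this coordinate the denoiser is multiplication by $\lambda/(\lambda+\sigma^2)$. Octave $j$ corresponds to a $\varphi$-interval $[\arctan t,\arctan2t)$ with $t\in(\frac12,1]$. Its length is at least $\arctan\frac13$, and the length of the corresponding $w$-interval is at least $\frac3{10}$. The levels cut each of these intervals into at most $1+N_j$ pieces. By the Cauchy--Schwarz inequality,
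\begin{equation}\label{eq:pieces}
\sum_{s=1}^S(\varphi_s-\varphi_{s-1})^2\gtrsim\frac1{1+N_j},\qquad\sum_{s=1}^S(w_s-w_{s-1})^2\gtrsim\frac1{1+N_j}.
\end{equation}

\textbf{DDIM.} Step $s$ multiplies the coordinate by $(\lambda+\sigma_s\sigma_{s-1})/(\lambda+\sigma_s^2)$. It therefore multiplies $\hat x_s/\sqrt{\lambda+\sigma_s^2}$ by $\cos(\varphi_s-\varphi_{s-1})$. At $s=S-1$ this normalized variable has standard deviation $\sin\varphi_{S-1}=\cos(\varphi_S-\varphi_{S-1})$. Hence
\begin{equation}\label{eq:cos}
\G(\Sigma,\bs)^2=\sum_i\lambda_i\big(1-\Pi(\lambda_i)\big)^2,\qquad \Pi(\lambda)=\prod_{s=1}^S\cos(\varphi_s-\varphi_{s-1}).
\end{equation}
Since $\cos\varphi\le e^{-\varphi^2/2}$ on $[0,\pi/2]$, \eqref{eq:pieces} gives $1-\Pi(\lambda)\gtrsim1/(1+N_j)$.

\textbf{DDPM.} Write the variance of the coordinate of $\hat x_s$ as $\lambda+\sigma_s^2-h_s$, so that $h_{S-1}=\lambda$. Step $s$ multiplies the coordinate by $(\lambda+\sigma_{s-1}^2)/(\lambda+\sigma_s^2)$ and adds noise of variance $\sigma_{s-1}^2(1-a_s^2)$. Substituting gives
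\[
\frac{\lambda h_{s-1}}{(\lambda+\sigma_{s-1}^2)^2}=\frac{\lambda h_s}{(\lambda+\sigma_s^2)^2}+\frac{(w_s-w_{s-1})^2}{w_s},
\]
which also holds for $s=S$ without the first term on the right. Thus $h_0/\lambda\ge\sum_s(w_s-w_{s-1})^2$. The error of the standard deviation is $\sqrt\lambda-\sqrt{\lambda-h_0}\ge h_0/(2\sqrt\lambda)\gtrsim\sqrt\lambda/(1+N_j)$.

In both cases, summing the squares over the eigenvalues proves the lemma. \qed

\section{Transfer and Minimax Optimality}\label{app:transfer}

\textbf{Proof of Theorem~\ref{thm:transfer}.} Let $S\ge2$ and let $\omega$ be the local step size of $\bs^\sharp$. The function $K$ in \eqref{eq:smooth} has total mass $S-1$, so each of the $S$ intervals $(u^\sharp_{s-1},u_s^\sharp]$ has mass less than one. Also, $\log K$ is $\frac12$-Lipschitz. For $u$ in such an interval,
\[
1\ge\int_{u_{s-1}^\sharp}^uK(v)\,dv\ge K(u)\int_{u_{s-1}^\sharp}^ue^{-(u-v)}dv=K(u)\,\omega(u).
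\]
Hence $\delta=\min(1,1/K)$ is a $\frac12$-envelope of $\bs^\sharp$. If $\sqrt\lambda$ lies in octave $j$, then $K(\log\sqrt\lambda)\ge N_j(\bs)/(4\sqrt2)$, and so $\delta(\log\sqrt\lambda)\lesssim1/(1+N_j(\bs))$. For $S=1$ the same holds with $\delta\equiv1$. Theorem~\ref{thm:any} and Lemma~\ref{lem:gauss} give
\begin{equation}\label{eq:sandwich}
\Err(P,\bs^\sharp)^2\lesssim\sum_j\frac{E_j}{(1+N_j(\bs))^2}\lesssim\G(\Sigma,\bs)^2,
\end{equation}
as claimed. \qed

\medskip
\textbf{Proof of Theorem~\ref{thm:minimax}.} By Lemma~\ref{lem:gauss}, $R_S\lesssim\G_S^*$, and $\G_S^*$ is at most the minimax error because the Gaussian is log-concave. Conversely, let $(k_j)$ attain $R_S$. Place $\lfloor k_j/2\rfloor$ levels in octave $j$. This uses at most $\lfloor S/2\rfloor\le S-1$ levels, and we place the others arbitrarily. Then $1+N_j\ge(1+k_j)/3$, so the first inequality in \eqref{eq:sandwich} shows that the minimax error is $\lesssim R_S$. The statement about $\bs^*$ is Theorem~\ref{thm:transfer} applied to $\bs^*$. \qed

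\section{The Unsmoothed Spectral Schedule}\label{app:raw}

We prove Theorem~\ref{thm:raw}. Fix an eigenvalue $\lambda$, use the angles $\varphi_s$ of Appendix~\ref{app:gauss}, and let $N$ be the number of levels of $\bs^*$ in the octave of $\sqrt\lambda$. We claim that
\begin{equation}\label{eq:maxstep}
\bar\varphi:=\max_s(\varphi_s-\varphi_{s-1})\lesssim\frac1{1+N}.
\end{equation}

Two identities are needed. First, merging adjacent steps with angles $x$ and $y$ multiplies the product in \eqref{eq:cos} by $\cos(x+y)/(\cos x\cos y)=1-\tan x\tan y$. Second, consider a step between $t\sqrt\lambda$ and $t'\sqrt\lambda$. Let its angle be $x$ for the eigenvalue $\lambda$, and $x_r$ for another eigenvalue $r^2\lambda$. The subtraction formula for the tangent gives
\[
\frac{\tan x_r}{\tan x}=\frac{r(1+tt')}{r^2+tt'},
\]
with the limiting value $r$ for the first step of the sampler. Put $m_r=\min(r,1/r)$. The ratio is always at least $m_r$, and it is at most $5m_r$ when $t,t'\in[\frac12,2]$.

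The claim is trivial for $N<3$. Otherwise, the octave spans an angle smaller than $\pi/4$ and contains three consecutive levels whose two steps satisfy $x+y\lesssim1/N$. Thus $\tan x\tan y\lesssim N^{-2}$. Remove the middle level. This multiplies $\Pi(r^2\lambda)$ by a positive factor that is at least $1-25m_r^2\tan x\tan y$. The new schedule has a step of angle at least $\bar\varphi$, and we insert a level that bisects this angle. This divides $\Pi(r^2\lambda)$ by a positive factor that is at most $1-m_r^2\tan^2(\bar\varphi/2)$. If $\tan^2(\bar\varphi/2)>25\tan x\tan y$, the exchange strictly increases $\Pi$ at every positive eigenvalue at once. By \eqref{eq:cos} this contradicts the optimality of $\bs^*$. So \eqref{eq:maxstep} holds.

Next let $u_{s-1}<u\le u_s$, and put $t=\sigma/\sqrt\lambda$ and $t'=\sigma_{s-1}/\sqrt\lambda$. Then
\[
\bar\varphi\ge\sin(\arctan t-\arctan t')\ge\frac{t-t'}{1+t^2}=\frac{\omega(u)\,t}{1+t^2}\ge\frac12\,\omega(u)\,e^{-|u-\log\sqrt\lambda|}.
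\]
The function $\delta(v)=\sup_u\omega(u)e^{-\beta|u-v|}$ is a $\beta$-envelope of $\bs^*$. Since $\omega\le\omega^\beta$ and $1+N\le S$,
\[
\delta(\log\sqrt\lambda)\le(2\bar\varphi)^\beta\lesssim(1+N)^{-\beta}\le\frac{S^{1-\beta}}{1+N}.
\]
Choose $1-\beta=1/\log(8S)$, so that $\beta\ge\frac12$ and $S^{1-\beta}\le3$. Theorem~\ref{thm:any} and Lemma~\ref{lem:gauss} give $\Err(P,\bs^*)^2\lesssim\log^8(2S)\,\G(\Sigma,\bs^*)^2$. \qed

\section{Proofs for the Examples}\label{app:examples}

\textbf{Proof of Corollary~\ref{cor:rates}.} Since $0\le k_j\le S$, we have $\sqrt{\tr\Sigma}/(1+S)\le R_S\le\sqrt{\tr\Sigma}$. Taking $k_j$ proportional to $E_j^{1/3}$ gives
\begin{equation}\label{eq:cube}
R_S\le\frac1S\Big(\sum_jE_j^{1/3}\Big)^{3/2}.
\end{equation}
If $j_0$ is the highest nonempty octave, then $E_{j_0-l}\le4^{1-l}d\tr\Sigma$. So the octaves with $l>\log_4d$ contribute $\lesssim(\tr\Sigma)^{1/3}$ to the sum. By H\"older's inequality the others contribute $\lesssim(\log2d)^{2/3}(\tr\Sigma)^{1/3}$. This proves the upper bound.

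For $\lambda_i=1/i$ there are $L=1+\lfloor\log_4d\rfloor$ octaves with $E_j\ge\frac34$, and $\tr\Sigma\asymp L$. Jensen's inequality gives $R_S^2\ge\frac34L\,(1+S/L)^{-2}$, as required. For $\lambda_i=i^{-r}$ we have $E_{-l}\le4^{1+l(1/r-1)}$, and $E_{-l}=0$ unless $1\le4^l<4d^r$. If $r\ne1$, the sum in \eqref{eq:cube} is thus bounded by a geometric sum. Its cube is $O_r(1)$ for $r>1$ and $O_r(d^{1-r})$ for $r<1$, and in both cases it is $O_r(\tr\Sigma)$. \qed

\medskip
\textbf{Proof of Proposition~\ref{prop:needed}.} (i) Fix $\sigma_1=t\le1$ and refine the schedule above $t$, so that $\omega\to0$ pointwise on $(\log t,\infty)$. By \eqref{eq:de}, \eqref{eq:contract} and Lemma~\ref{lem:spectral}, for any log-concave target the law of $\hat x_1$ is within $C\int_{\log t}^\infty\omega\sigma\sqrt n\,du$ of $P_t$ in $W_2$. This tends to zero by dominated convergence, since $\chi>1$. So the error tends to the $W_2$ distance between the laws of $x_0$ and $D_t(x_0+tz)$. For the Gaussian this distance is $1-(1+t^2)^{-1/2}\le t^2$.

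For the exponential law, $D_t(y)=t\,h(y/t-t)$, where $h(w)$ is the mean of $\N(w,1)$ conditioned to be positive. The function $h$ is increasing and $k\,h(-k)\to1$ as $k\to\infty$. Fix $k$ such that $c=h(-k)\le1$ and $\E(z+1-k)_+\le c/8$. The density of $x_0$ is at most one, so
\[
\Pr\big(D_t(x_0+tz)\le ct\big)=\Pr\big(x_0\le t(t-k-z)\big)\le\frac{ct}{8},\qquad\text{while}\qquad\Pr\Big(x_0\le\frac{ct}2\Big)\ge\frac{ct}4 .
\]
Every coupling therefore moves mass at least $ct/8$ by at least $ct/2$, and the distance is $\gtrsim t^{3/2}$. The ratio of the two limits is $\gtrsim t^{-1/2}$, which is unbounded as $t\to0$.

(ii) For $R\ge2$, let $P$ put mass $1/(2R^2)$ at each of $\pm R$ and the rest at $0$. It has unit variance. If $|x|\le R/2$, the likelihood of $\pm R$ is at most that of $0$, so $|D_\sigma(x)|\le R\cdot R^{-2}/(1-R^{-2})\le2/R$ for every $\sigma$. Hence, when $|\hat x_{S-1}|\le R/2$, all iterates stay in $[-R/2,R/2]$ and $|\hat x_0|\le2/R$. In any case $|\hat x_0|\le R$. So $\E\hat x_0^2\le4/R^2+R^2\Pr(\sigma_{S-1}|z|>R/2)$, which tends to zero as $R\to\infty$. It follows that $\Err(P,\bs)\ge1-(\E\hat x_0^2)^{1/2}\to1$. \qed

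\end{document}
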